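\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{When firing statistics of a spiking neuron with delayed fast
inhibitory feedback determine those without feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson-driven neuron is reset to rest by its own spikes, which return
after a known delay $\Delta$ through a line holding at most one impulse.
Vidybida and Shchur expressed the probability density function (pdf) $p(t)$
of its interspike intervals through the pdf $p^0(t)$ without feedback.
We prove the converse, that $p$ determines $p^0$, in several regimes.

For neurons with a fixed threshold, the converse holds if $\Delta$ is at most
twice the length of the model-independent initial segment of $p^0$, and for
all $\Delta$ if the input is intense enough. For a given input and a $p^0$
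with exponentially decaying tail, it holds for all sufficiently long delays.
For every delay, it holds if $p$ is known over a range of input intensities.

Furthermore, we give a condition on $p$ alone which ensures uniqueness of
$p^0$ and its Lipschitz stability on $]0;\Delta[$. The condition is optimal
up to one numerical coefficient. With a smaller coefficient, two different
$p^0$ can give the same $p$ on $]0;\Delta[$, and two $p^0$ at a fixed distance
can give arbitrarily close $p$ on the whole semi-axis.
\end{abstract}

\section{Introduction}

The histogram of interspike intervals (ISI) is a basic description of a
neuron's activity. If the neuron inhibits itself through an autapse,
\cite{Bacci}, the histogram reflects both the way the cell processes its
input and the action of the loop. Can the contribution of the loop be removed
by calculation?

For instantaneous excitatory feedback the answer is positive. The relation
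found by Vidybida, \cite{V15}, is a convolution and can be inverted by the
Laplace transform. For delayed fast inhibition, the ISI pdf $p(t)$ was
calculated for the binding neuron in \cite{VK}. Vidybida and Shchur,
\cite{VS}, then expressed $p(t)$ through the pdf without feedback, $p^0(t)$,
for a whole class of models. They later extended this to renewal input,
\cite{SV}.

These relations lead from $p^0$ to $p$ only. The converse is harder because
the neuron itself decides when it is reset. The value $p(t)$ depends
nonlinearly on $p^0$ over the whole of $]0;\Delta[$, even for small $t$.
This distinguishes the problem from inference under an externally prescribed
resetting, \cite{Blumer}. It also differs from estimation for a renewal
process seen in a window, \cite{GK}, where one knows which intervals were
interrupted.

In this paper, we strengthen the relation of \cite{VS} to a one-to-one
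correspondence in the following cases. Consider first neurons with threshold
$n\ge2$, for which $p^0$ is model-independent on a segment $]0;T]$. The
explicit formulas of \cite{VS} assume $\Delta<T$. Among such neurons the
relation can be inverted for $\Delta\le2T$ at any input intensity $\lambda$,
see Sec.~\ref{short}. It can be inverted for every $\Delta$ once $\lambda T$
exceeds a constant depending on $n$, see Sec.~\ref{long}. That section also
treats long delays, assuming only a known $\lambda$ and an exponentially
decaying tail of $p^0$.

Further, we drop these assumptions on the model. If
\[
\int_0^\Delta p(t)\,dt+2000\int_0^\Delta (p*p)(t)\,dt<\frac34,
\]
then $p^0$ is unique, and its restriction to $]0;\Delta[$ depends on $p$ in a
Lipschitz manner, see Sec.~\ref{crit}. From this we deduce that, for any
delay, $p$ known over a range of intensities determines $p^0$, see
Sec.~\ref{range}.

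Finally, we show that the segment $]0;\Delta[$ cannot always be inverted, and
that stability can fail even if the entire $p$ is used, see
Secs.~\ref{peaks}--\ref{unst}. For both properties, the number $3/4$ cannot be
increased and the coefficient $2000$ cannot be replaced by $1/6$.

\section{Methods}

\subsection{Class of neuronal models}\label{class}

By a neuron we mean any model with the following properties.
\begin{itemize}
\item Cond1: The input is a Poisson stream of intensity $\lambda$.
\item Cond2: A spike returns the neuron to rest, where it keeps no memory of
the past.
\item Cond3: Spikes occur only at the moments of input impulses. The firing
rule may use the arrival times counted from the last return to rest, and
independent randomness such as random impulse heights. It does not depend on
$\lambda$.
\item Cond4: Without feedback, the neuron eventually fires with probability
one.
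\end{itemize}
This class contains the leaky integrate-and-fire neuron, the perfect
integrator and the binding neuron. For brevity we write
\[
\varphi=p^0,\qquad S(t)=\int_t^\infty\varphi,\qquad
u=\sum_{k\ge1}\varphi^{*k},\qquad U(t)=1+\int_0^tu .
\]
Here $*$ is convolution, and all functions of time vanish for negative
arguments. Cond3 implies $\varphi\le\lambda S$ and $u\le\lambda$. Conversely,
every pdf with bounded $\varphi/S$ belongs to some neuron. It suffices to
take $\lambda$ large and let an impulse arriving $t$ time units after the
return to rest trigger with probability $\varphi(t)/(\lambda S(t))$.

We say that a neuron is \emph{of type $(n,T)$}, where $n\ge2$ and $T>0$, if
two further conditions hold. Fewer than $n$ impulses received since rest never
trigger it. Any $n$ such impulses spanning less than $T$ time units trigger
it, at the latest with the last of them. The threshold-$n$ models of
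\cite{VS} with a nonnegative decay function are of this type, with $T$ equal
to the $T_n$ defined there. As shown in \cite{VS}, in this case
\begin{equation}\label{gamma}
\varphi(t)=\frac{\lambda^nt^{n-1}}{(n-1)!}\,e^{-\lambda t},\qquad t\le T .
\end{equation}

\subsection{Type of feedback}

The feedback is that of \cite{VS}.
\begin{itemize}
\item Prop1: An impulse needs time $\Delta>0$ to pass the line.
\item Prop2: A spike enters the line if and only if the line is empty.
\item Prop3: The arriving impulse returns the neuron to rest and has no other
effect.
\end{itemize}
The delay is regarded as known. Whenever two neurons are compared, they have
the same $\Delta$, and their characteristics carry the subscripts 1 and 2.

\subsection{The direct relation}

Let us recall the relation of \cite{VS} in the language of renewal theory.
The spikes which enter the line cut the output into independent, identically
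distributed cycles. During the first $\Delta$ time units of a cycle the neuron
does not feel the feedback. At the moment of reset, the time elapsed since the
last spike therefore has the distribution
\[
B(ds)=S(s)u(\Delta-s)\,ds+S(\Delta)\,\delta_\Delta(ds).
\]
One fresh feedback-free interval then closes the cycle. A cycle contains
$U(\Delta)$ ISIs on average, so the stationary ISI pdf is
\begin{equation}\label{direct}
p=\frac{G}{U(\Delta)},\qquad G(t)=\varphi(t)U(\Delta-t)+(B*\varphi)(t).
\end{equation}
Put $a=1/U(\Delta)$ and $g(s)=a\,u(\Delta-s)$. These are the quantities $a$
and $g$ of \cite{VS}; the series for $g$ appears in \cite{SV}. Let
$A(t)=aU(\Delta-t)=1-\int_0^tg$ and $P(t)=\int_t^\infty p$. For $t<\Delta$,
Eq.~(\ref{direct}) and its integrated form read
\begin{align}
p(t)&=A(t)\varphi(t)+\int_0^tg(s)S(s)\varphi(t-s)\,ds,\label{p}\\
P(t)&=A(t)S(t)+\int_0^tg(s)S(s)S(t-s)\,ds.\label{P}
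\end{align}
We also use the standard facts $(S*U)(t)=t$ and $U(s+t)\le U(s)+U(t)$.

\section{Results}

\subsection{Reduction to the initial segment}

On $]0;\Delta[$, the pdf $p$ depends only on the restriction of $\varphi$ to
$]0;\Delta[$. Suppose this restriction has been found. Then $U(\Delta)$ and
$B$ are known, and the Laplace transform of (\ref{direct}) gives
\begin{equation}\label{tail}
\hat\varphi(z)=\frac{U(\Delta)\hat p(z)-\int_0^\Delta
e^{-zt}\varphi(t)U(\Delta-t)\,dt}{\hat B(z)},\qquad z\ge0,
\end{equation}
with a positive denominator. Thus the entire $p^0$ is determined, together
with its moments.

We say that \emph{the converse holds} for a pair of neurons if
\[
p_1=p_2\ \text{ on }]0;\Delta[\quad\Longrightarrow\quad
\varphi_1=\varphi_2\ \text{ on }]0;\Delta[ .
\]
By (\ref{tail}), equality $p_1=p_2$ on the whole semi-axis then implies
$\varphi_1=\varphi_2$ on the whole semi-axis.

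\subsection{Threshold neurons with delay up to $2T$}\label{short}

Take neurons of types $(n_1,T)$ and $(n_2,T)$ with input intensities
$\lambda_1$ and $\lambda_2$, and let $p_1=p_2$ on $]0;\Delta[$. The function
(\ref{gamma}) increases near zero, so (\ref{p}) gives
$A_i\varphi_i\le p_i\le\varphi_i$ there. Hence $p_i(t)/\varphi_i(t)\to1$ as
$t\to0$, which forces $n_1=n_2=n$ and $\lambda_1=\lambda_2=\lambda$. Thus
$\varphi_1=\varphi_2=\varphi$ on $[0;T']$, where $T'=\min(T,\Delta)$.

Put $E=A_1-A_2$, so that $E(0)=0$ and $E'=g_2-g_1$. Subtract the two copies
of (\ref{p}) and integrate by parts, using $\varphi(0)=0$:
\begin{equation}\label{Eeq}
\varphi(t)E(t)=\int_0^tE(s)\bigl[\varphi(s)\varphi(t-s)
+S(s)\varphi'(t-s)\bigr]ds,\qquad t\le T'.
\end{equation}
The integral of the bracket over $[0;t]$ equals $\varphi(t)$. The bracket is
nonnegative for $t\le t_1=\min(T',(n-1)/\lambda)$, so there $E(t)$ is an
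average of earlier values of $E$. If the maximum of $|E|$ on $[0;t_1]$ were
positive, this would fail at the first point where the maximum is attained.
Hence $E=0$ on $[0;t_1]$. On $[t_1;T']$ the function $\varphi$ is bounded away
from zero, and Gronwall's lemma applies to (\ref{Eeq}). Consequently, for any
$\Delta$,
\begin{equation}\label{Ezero}
E=0\quad\text{on }[0;T'].
\end{equation}

Now let $\Delta\le2T$. Then $U_1=U_2$ on $[0;\Delta/2]$, and
$E(\Delta/2)=0$ gives $a_1=a_2$. After this, (\ref{Ezero}) gives $U_1=U_2$ on
$[\Delta/2;\Delta]$. Finally, $u$ determines $\varphi$ through the Volterra
equation $\varphi=u-u*\varphi$. We have proved the following.

\begin{theorem}\label{T1}
For neurons of types $(n_1,T)$ and $(n_2,T)$, with arbitrary input
intensities, the converse holds whenever $\Delta\le2T$.
\end{theorem}

The proof uses $p$ on $]0;\Delta/2]$ only, and it provides a procedure for
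finding $p^0$:
\begin{enumerate}
\item[a:] Read $n$ and $\lambda$ from the behavior of $p$ at zero.
\item[b:] Insert (\ref{gamma}) into (\ref{p}) and solve this linear equation
for $g$ on $[0;\Delta/2]$.
\item[c:] Compute $a=A(\Delta/2)/U(\Delta/2)$ and $u(\Delta-s)=g(s)/a$.
\item[d:] Solve $\varphi=u-u*\varphi$ on $[0;\Delta]$ and apply (\ref{tail}).
\end{enumerate}

\subsection{Long delays and intense stimulation}\label{long}

Now take any two neurons with the same input intensity, and choose the unit of
time so that $\lambda=1$. Assume that $p_1=p_2$ on $]0;\Delta[$ and that
$S_1(t)\le Ke^{-8\gamma t}$ for all $t$, where $\gamma>0$. In this subsection
$C$ denotes constants which depend on $K$ and $\gamma$ only.

Eq.~(\ref{P}) for the first neuron gives $P(t)\le S_1(t/2)$. Since
$u_i\le1$, we have $A_i(t)\ge1/(1+t)$. Eq.~(\ref{P}) for the second neuron
then gives $S_2\le(1+t)P$. Using also $(S_i*U_i)(t)=t$ and $U_i\ge1$, we get
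\begin{equation}\label{apri}
S_i(t)\le Ce^{-3\gamma t},\qquad U_i(t)\ge(1+t)/C,\qquad 0\le t\le\Delta .
\end{equation}

Put $R=S_2-S_1$ and $\|R\|=\max_{t\le\Delta}e^{\gamma t}|R(t)|$, and again
$E=A_1-A_2$. We first estimate $R$ through $E$. Subtracting the two copies of
(\ref{P}) and integrating by parts gives
\begin{multline*}
A_2(t)R(t)+\int_0^tg_2(s)\bigl[R(s)S_1(t-s)+S_2(s)R(t-s)\bigr]ds\\
=\int_0^tE(s)\,\partial_s\bigl[S_1(s)S_1(t-s)\bigr]ds .
\end{multline*}
Because $(\varphi_1*S_1)(t)\le2S_1(t/2)$, the modulus of the right-hand side
is at most $4S_1(t/2)\max_{s\le t}|E(s)|$. Also,
$g_2(s)/A_2(t)\le1/U_2(\Delta-t)$. So $\rho(t)=e^{\gamma t}|R(t)|$ satisfies
\begin{gather*}
\rho(t)\le CM+\frac{C}{1+\Delta-t}\int_0^te^{-2\gamma(t-s)}\rho(s)\,ds,\\
M=\max_{s\le t\le\Delta}(1+t)e^{-3\gamma t}|E(s)| .
\end{gather*}
For $\Delta-t\ge C/\gamma$ the integral term is at most
$\frac12\max_{s\le t}\rho(s)$, so there $\rho\le2CM$. The remaining interval
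has length at most $C/\gamma$, and on it we use Gronwall's lemma. Hence
\begin{equation}\label{RM}
\|R\|\le CM .
\end{equation}

Next we estimate $E$ through $R$. Integrating the identity
$u_2-u_1=(\delta_0+u_1)*(\delta_0+u_2)*(\varphi_2-\varphi_1)$, we find
\[
Z:=U_2-U_1=-Y-u_2*Y,\qquad Y=R+u_1*R .
\]
On $[0;\Delta]$ we have $|Y|\le C\|R\|$ and $|Z|\le C(1+\Delta)\|R\|$. By
(\ref{apri}), it follows that $|a_2-a_1|\le C\|R\|/(1+\Delta)$. Let $w\le1$
be the reciprocal of the mean of $\varphi_1$, and put
\[
\Omega=\frac1{1+\Delta}\Bigl(1+\int_0^\Delta|u_1(x)-w|\,dx\Bigr)\le1 .
\]
For $0\le s\le\Delta$ we have
$\int_0^\Delta|u_1(x)-u_1(x-s)|\,dx\le s+2(1+\Delta)\Omega$. Therefore
\begin{align*}
|Z(\Delta)-Z(\Delta-s)|&\le2\max|Y|+\int_0^\Delta|Y(x)-Y(x-s)|\,dx\\
&\le C(1+s)(1+\Delta)\,\Omega\,\|R\| .
\end{align*}
Substitute these bounds into
\[
E(s)=(a_2-a_1)\bigl[U_1(\Delta)-U_1(\Delta-s)\bigr]
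+a_2\bigl[Z(\Delta)-Z(\Delta-s)\bigr].
\]
This gives $|E(s)|\le C(1+s)\Omega\|R\|$. If $E$ vanishes on $[0;t_2]$, where
$t_2=0$ is allowed, then (\ref{RM}) becomes
\begin{equation}\label{loop}
\|R\|\le C\,\Omega\,\|R\|\,\sup_{t\ge t_2}(1+t)^2e^{-3\gamma t}.
\end{equation}

There are two ways to make the factor at $\|R\|$ less than one, and so to
conclude that $R=0$.

The first is to increase $\Delta$. The key renewal theorem,
\cite[Ch.~XI]{Feller}, states that $(f+u_1*f)(t)\to w\int f$ as $t\to\infty$
for every directly Riemann integrable $f$. It applies to
$f=\varphi_1*\varphi_1$, which is continuous and decays exponentially. Since
$u_1=\varphi_1+f+u_1*f$ and $\varphi_1\le S_1$, we get $u_1(t)\to w$. Hence
$\Omega\to0$ as $\Delta\to\infty$.

The second applies to neurons of type $(n,T)$ with $T\ge1$. Each unit interval
containing $n$ input impulses contains a spike, so $K$ and $\gamma$ can be
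chosen depending on $n$ only. If $\Delta\le T$, Theorem~\ref{T1} applies.
Otherwise (\ref{Ezero}) allows $t_2=T$, and the factor in (\ref{loop}) is
small for large $T$, uniformly in $\Delta$. Equality of the thresholds and
intensities need not be assumed here, as it was derived in Sec.~\ref{short}.

\begin{theorem}\label{T2}
(i) Let the first neuron have exponentially decaying $S_1$ at intensity
$\lambda$. There is $\Delta_*$, depending only on this neuron and $\lambda$,
such that for $\Delta\ge\Delta_*$ the converse holds with any second neuron
driven at the same intensity.

(ii) For each $n\ge2$ there is a constant $\Lambda_n$ with the following
property. For neurons of types $(n_1,T)$ and $(n_2,T)$ with
$\lambda_1T\ge\Lambda_{n_1}$, the converse holds for every $\Delta>0$.
\end{theorem}

\subsection{Arbitrary neurons: a condition on $p(t)$}\label{crit}

Here $\varphi_1$ and $\varphi_2$ are arbitrary pdfs, and $p_1$, $p_2$ need not
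coincide. The norm $\|\cdot\|_1$ and the pairing $\langle\cdot,\cdot\rangle$
refer to integrals over $]0;\Delta[$. With $q=\max(p_1,p_2)$, put
\[
Q_1=\int_0^\Delta q,\qquad Q_2=\int_0^\Delta q*q,
\]
and assume that
\begin{equation}\label{cond}
Q:=Q_1+2000\,Q_2<3/4 .
\end{equation}
Let $\xi=\varphi_2-\varphi_1$, $\psi=(\varphi_1+\varphi_2)/2$,
$F(t)=\int_0^t\psi$ and $m=F(\Delta)$. Define also
\[
r(x)=F(\Delta-x),\qquad d(x)=\int_0^{\Delta-x}\psi(t)F(x+t)\,dt,\qquad
\nu=4.5\,Q_2 .
\]

\paragraph{A priori bounds.}
We have $\int_0^{\Delta/2}q\le\sqrt{Q_2}<0.02$. By (\ref{p}),
$A_i\varphi_i\le q$. Subadditivity of $U_i$ gives $A_i\ge1/2$ on
$[0;\Delta/2]$. Hence
\[
\int_0^{\Delta/2}\varphi_i\le0.04,\qquad
U_i(\Delta)\le2U_i(\Delta/2)\le\frac2{0.96}<2.1,
\]
and so $\varphi_i\le2.1\,q$ on $]0;\Delta[$.

For a convex combination $\varphi$ of $\varphi_1$ and $\varphi_2$, let
$m_k=\int_0^\Delta\varphi^{*k}$. Then $m_2\le\nu$, and the same bound holds
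for the convolution of any two such combinations. If several intervals sum to
at most $\Delta$, one of the first two is at most $\Delta/2$. Thus
$m_{k+1}\le0.08\,m_k$, and
\begin{equation}\label{mk}
\sum_{k\ge2}m_k\le1.1\,\nu,\qquad\sum_{k\ge3}k\,m_{k-1}\le3.4\,\nu .
\end{equation}

For a bounded function $\zeta$ on $]0;\Delta[$, put
$\Gamma_\varphi(y)=\int_0^y\varphi(t)\zeta(\Delta-y+t)\,dt$. Write
$s_k=t_1+\dots+t_k$ and $s_0=0$. Expanding $u$ and $S$ in (\ref{direct}) gives
\begin{equation}\label{series}
\langle\zeta,G\rangle=\sum_{k\ge1}\int_{s_k\le\Delta}
\bigl[\zeta(t_k)+\Gamma_\varphi(s_k)-\Gamma_\varphi(s_{k-1})\bigr]
\prod_{j=1}^k\varphi(t_j)\,dt_j .
\end{equation}
For $\zeta=1$ this shows that $\langle1,G\rangle\ge U(\Delta)-1+m_1^2/2$.
Since $U(\Delta)\ge1+m_1$, for $\varphi=\varphi_i$ we get
\[
\frac34-Q_1\le\frac{1-m_1^2/2}{1+m_1}-\frac14
=\frac{(1-m_1)(3+2m_1)}{4(1+m_1)}\le\frac34(1-m_1).
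\]
Averaging over $i=1,2$ yields
\begin{equation}\label{onem}
1-m\ge\tfrac43\bigl(\tfrac34-Q_1\bigr).
\end{equation}

\paragraph{Difference of the two relations.}
Differentiate (\ref{series}) along $\varphi=\varphi_1+\alpha\xi$ and integrate
over $\alpha\in[0;1]$. The result is
$\langle\zeta,G_2-G_1\rangle=\langle\xi,I_\zeta\rangle$, where
$I_\zeta=I^0+I^1+I^2$ consists of three parts.

The terms of degree at most two in $\varphi$ contribute
\[
I^0(x)=(1+r(x))\zeta(x)+\int_0^{\Delta-x}\!\psi\zeta+\Gamma_\psi(x)
+\int_x^\Delta\!\psi(y)\zeta(\Delta-y+x)\,dy .
\]
Varying $\varphi(t_1)\varphi(t_2)$ in the $\Gamma$-part of the term $k=2$
contributes
\[
I^1(x)=\int_0^1d\alpha\int_0^{\Delta-x}\varphi(t)
\bigl[2\Gamma_\varphi(x+t)-\Gamma_\varphi(x)-\Gamma_\varphi(t)\bigr]dt .
\]
The remainder comes from varying $\Gamma_\varphi$ for $k\ge2$ and the product
for $k\ge3$. By (\ref{mk}),
\[
|I^2|\le\Bigl(2\sum_{k\ge2}m_k+3\sum_{k\ge3}k\,m_{k-1}\Bigr)\sup|\zeta|
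\le13\,\nu\sup|\zeta| .
\]
In the same way, $Z:=U_2(\Delta)-U_1(\Delta)=\langle\xi,V\rangle$, where
$|V-1-2r|\le4\nu$.

Suppose that $|\zeta|\le1+\theta r$ with a constant $\theta>0$. Then
$|\Gamma_\varphi(y)|\le\int_0^y\varphi+\theta\nu$. Moreover, $|\xi|\le2\psi$
gives
\[
\int_0^1\varphi(t)\varphi(t')\,d\alpha
=\psi(t)\psi(t')+\tfrac1{12}\xi(t)\xi(t')\le\tfrac43\psi(t)\psi(t').
\]
Consequently,
\begin{equation}\label{I12}
|I^1|+|I^2|\le\tfrac{16}3d+(17\theta+13)\nu .
\end{equation}
Changing the order of integration gives
$\int_x^\Delta\psi(y)F(y-x)\,dy=mr-d$. For $\zeta=1+\theta r$, the last three
terms of $I^0$ therefore sum to
\begin{equation}\label{three}
r+m+\theta(mr-d)+\omega_0,\qquad 0\le\omega_0\le2\theta\nu .
\end{equation}
This sum also bounds their modulus whenever $|\zeta|\le1+\theta r$.

\paragraph{Two test functions.}
Take $\zeta=(1+10r)\operatorname{sign}\xi$ and $\chi=1+r$. The first measures
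$\xi$, and the second controls the normalization $Z$. By (\ref{I12}) and
(\ref{three}), wherever $\xi\ne0$,
\begin{align*}
I_\zeta\operatorname{sign}\xi&\ge(1-m)(1+10r)+10r^2+\tfrac{14}3d-203\,\nu,\\
|2V-I_\chi|&\le(1-m)(1+r)+r^2+\tfrac{19}3d+40\,\nu .
\end{align*}
Together with (\ref{onem}), these give
\begin{equation}\label{margin}
I_\zeta\operatorname{sign}\xi-\tfrac35|2V-I_\chi|
\ge\tfrac25(1-m)-227\,\nu\ge\tfrac8{15}\bigl(\tfrac34-Q\bigr).
\end{equation}

On the other hand, $G_2-G_1=Zp_1+U_2(\Delta)(p_2-p_1)$, and
$\langle1+10r,p_1\rangle\le Q_1+21Q_2\le3/4$. Put
$\varepsilon=\|p_2-p_1\|_1$. Pairing with $\zeta$ gives
\[
\langle\xi,I_\zeta\rangle\le\tfrac34|Z|+23.1\,\varepsilon .
\]
Pairing with $\chi$ and subtracting from $2Z=\langle\xi,2V\rangle$ gives
\[
\tfrac54|Z|\le\langle|\xi|,|2V-I_\chi|\rangle+4.2\,\varepsilon .
\]
Eliminating $Z$ and using (\ref{margin}), we obtain
$\frac8{15}(\frac34-Q)\|\xi\|_1\le26\,\varepsilon$.

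\begin{theorem}\label{T3}
Under the condition (\ref{cond}),
\begin{equation}\label{lip}
\int_0^\Delta|p_1^0-p_2^0|\le\frac{50}{3/4-Q}\int_0^\Delta|p_1-p_2| .
\end{equation}
In particular, if (\ref{cond}) holds with $q=p$, then $p$ is produced by at
most one $p^0$.
\end{theorem}

For example, suppose a neuron cannot fire earlier than $\Delta/2$ after
returning to rest, and $m_1<1$. Then $Q_2=0$ and
$Q_1=(m_1+m_1^2/2)/(1+m_1)<3/4$, so its $p^0$ is determined by $p$.

\subsection{Arbitrary delay: varying the input intensity}\label{range}

Conditioning on the input impulses, we get from Cond3
\[
\varphi(t;\lambda)=e^{-\lambda t}\sum_{k\ge1}\lambda^kv_k(t),\qquad
0\le v_k(t)\le\frac{t^{k-1}}{(k-1)!},
\]
where $v_k$ does not depend on $\lambda$. On any bounded time interval,
$\varphi$ is thus an entire function of $\lambda$ with values in $L^\infty$.
The same holds for $u$, because
$|\varphi^{*k}(t)|\le(\sup|\varphi|)^kt^{k-1}/(k-1)!$. Hence it holds for
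$U_2(\Delta)G_1-U_1(\Delta)G_2$.

Suppose $p_1=p_2$ for a set of intensities with a finite accumulation point.
By the identity theorem, $p_1=p_2$ for all $\lambda>0$. Eq.~(\ref{p}) gives
$p\le\lambda$ on $]0;\Delta[$, so (\ref{cond}) holds when
$\lambda\Delta\le1/40$. For these $\lambda$, Theorem~\ref{T3} gives
$\varphi_1=\varphi_2$ on $]0;\Delta[$. Analyticity extends this to all
$\lambda$, and (\ref{tail}) extends it to all $t$.

\begin{theorem}\label{T4}
Let $\Delta>0$ be arbitrary, and let two neurons satisfy Cond1--Cond4. If
$p_1(\cdot;\lambda)=p_2(\cdot;\lambda)$ for a set of intensities with a finite
accumulation point, then $p_1^0(\cdot;\lambda)=p_2^0(\cdot;\lambda)$ for every
$\lambda>0$.
\end{theorem}

\subsection{Sharpness of the condition: a pdf with two peaks}\label{peaks}

Both counterexamples start from the same pdf. Write $\Delta=2\tau+b$ with
$0<b\le\tau/2$. Fix a small $\beta>0$ and put
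\[
\mu=1-\beta-0.9\beta^2,\qquad\mu'=\mu+\beta^2 .
\]
On $]0;\Delta[$, let $\varphi$ consist of two continuous symmetric peaks, much
narrower than $b$. One has mass $\beta$ and center $\tau$, the other has mass
$\mu$ and center $2\tau$.

On $]0;\Delta[$, the function $u$ then has mass $\beta$ near $\tau$ and mass
$\mu'$ near $2\tau$, so $U(\Delta)=2+0.1\beta^2$. The measure $B$ has mass
$\mu'$ near $b$, mass $\beta(1-\beta)$ near $\tau+b$, and an atom at $\Delta$.
By symmetry of the peaks,
\[
\int_0^\Delta G=\beta+\mu'+\mu'\Bigl(\beta+\frac\mu2\Bigr)
+\frac{\beta^2(1-\beta)}2=\frac32-0.3\beta^2+O(\beta^3).
\]
Only the peaks of $p$ near $\tau$ and $\tau+b$ contribute to $Q_2$. Their
total mass is $\beta(1+\beta+\mu')/U(\Delta)=\beta$. With $q=p$ we thus have
$Q_1=\frac34-\frac3{16}\beta^2+O(\beta^3)$ and $Q_2\le\beta^2$. For small
$\beta$ it follows that
\begin{equation}\label{near}
Q_1+Q_2/6<3/4,\qquad Q_2<2\beta^2 .
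\end{equation}
The margins do not depend on $b$. For $\varphi$ vanishing on $[0;\Delta/3]$,
both $G$ and $U(\Delta)$ are continuous polynomials on $L^1$. So
(\ref{near}) survives small $L^1$ perturbations within this class, uniformly
in $b$.

\subsection{Two neurons with the same initial segment of $p(t)$}\label{nonu}

We modulate the pdf of Sec.~\ref{peaks} by a fast oscillation. For a suitable
frequency, the ISIs containing a reset oscillate in antiphase with the others,
and two different amplitudes give the same output. The tools are classical:
monotone iteration for positive operators, \cite{Amann}, and two-scale
compactness, \cite{Allaire}.

Take $b=\tau/\ell$ with an integer $\ell\ge2$. Fix $t_0\in\,]\Delta/3;\tau[$
and let $J=[t_0;\Delta]$ contain the peaks. We work in $C(J)$, extending
functions by zero to the left of $t_0$. Then $u=\varphi+\varphi*\varphi$ on
$[0;\Delta]$. Denote by $\Phi(\varphi)=G/U(\Delta)$ the direct relation,
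regarded as a map in $C(J)$.

Let $\varphi_0\in C(J)$ be nonnegative with mass less than one. Put
$S_0(s)=1-\int_0^s\varphi_0$ and $D(t)=1+\int_0^{\Delta-t}\varphi_0$, and
define
\[
N(z)(t)=\int_0^{t-t_0}S_0(s)\,(z+z*z)(\Delta-s)\,z(t-s)\,ds,\qquad
L_z=D^{-1}N'(z).
\]
The operator $L_z$ is compact, and it is positive for $z\ge0$. Denote its
spectral radius by $\varrho(z)$.

\paragraph{Step 1: a function $\varphi_0$ with $\varrho(\varphi_0)>1$.}
Start with the two peaks. Consider the cells
$C_j=\,]\tau+jb;\tau+(j+1)b[$, $0\le j\le\ell$, with centers $c_j$. In the
middle half of $C_0$ we have $D=1+\beta$, and in the middle halves of the
other cells $D=1$.

Let $x$ lie in the middle half of $C_j$. The operator $N'(\varphi_0)$ sends a
unit mass at $x$ to narrow symmetric peaks, as follows.
\begin{center}
\begin{tabular}{llll}
cell of $x$&center of the image&its cell&its mass\\\hline
$j<\ell$&$x+b$&$C_{j+1}$&$\mu'$\\
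$j\ge1$&$\Delta-x+\tau$&$C_{\ell-j}$&$\beta$\\
$j=\ell$&$\Delta-x+2\tau$&$C_\ell$&$\mu$\\
$j=0$&$\Delta-x+\tau$&$C_\ell$&$\beta(1-\beta)+2\beta\mu$\\
$j=0$&$\Delta-x$&$C_0$&$2\beta^2$
\end{tabular}
\end{center}
Give the cells the weights $w_0=1+0.95\beta$ and $w_j=1$ for $j\ge1$. The
weighted mass of the image is $1+0.1\beta^2$ for $0<j<\ell$, it is
$1+0.05\beta^2$ for $j=\ell$, and it is $1+2\beta+O(\beta^2)$ for $j=0$. For
small $\beta$ it exceeds $Dw_j$ in every case.

Let $W(x)=w_j\cos(2\pi(x-c_j)/b)$ in the middle half of $C_j$, and $W=0$
elsewhere. On all of $C_j$, the function $W$ is not less than this cosine
expression. All maps in the table preserve the distance to the center of the
cell. Averaging over a narrow symmetric peak multiplies a cosine by a factor
close to one. So, for narrow enough peaks, there is $\varrho_0>1$ with
\[
\langle W,N'(\varphi_0)\eta\rangle\ge\varrho_0\langle W,D\eta\rangle
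\quad\text{for all }\eta\ge0 .
\]
Iteration gives $\varrho(\varphi_0)\ge\varrho_0$.

Now add a small positive constant to $\varphi_0$ on $J$, and multiply the
result by a number $s$ close to one. The last inequality persists, with a
smaller $\varrho_0>1$, and so does (\ref{near}). We choose $s$ so that
$\Phi'(s\varphi_0)$ is invertible. This is possible by the analytic Fredholm
theorem, \cite[Thm.~VII.1.9]{Kato}: if an analytic family ``identity plus
compact'' is invertible at one point, it is invertible outside a discrete set.
Indeed, $\Phi'(s\varphi_0)$ is analytic near $[0;1]$, is an invertible
multiplication plus a compact operator, and is the identity at $s=0$. From now
on, $\varphi_0$ denotes the resulting strictly positive function.

\paragraph{Step 2: two amplitudes with the same value of $Dz-N(z)$.}
Put $e(t)=t-t_0$, and let $c$ and $C$ denote positive constants. The spectral
radius is continuous on compact operators, so $\varrho(\kappa_*\varphi_0)=1$
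for some $\kappa_*\in\,]0;1[$. The operator $L_{\kappa\varphi_0}/\kappa$
increases with $\kappa$. Hence $\varrho(\kappa\varphi_0)<1$ for
$0<\kappa<\kappa_*$.

By the Krein--Rutman theorem, \cite{Amann}, the spectral radius of a compact
positive operator in $C(J)$, if nonzero, is an eigenvalue with a nonnegative
eigenfunction. Let $\eta_*$ be such an eigenfunction of
$L_{\kappa_*\varphi_0}$. The form of $N'$ gives
\[
c\int_{t_0}^t\eta_*+c\int_{\Delta-e(t)}^\Delta\eta_*\le\eta_*(t)\le Ce(t).
\]
The first integral shows that $\eta_*(\Delta)>0$. The second then shows that
$\eta_*\ge ce$. Normalize so that
$\eta_*\le\kappa_*(1-\kappa_*)\varphi_0/10$.

The map $N$ is a polynomial with nonnegative coefficients. If $y\ge c$ and
$\eta\ge ce$, the part of $N(y+\eta)$ quadratic in $\eta$ is at least
\[
\int_0^{e(t)}S_0(s)(\eta*\eta)(\Delta-s)\,y(t-s)\,ds\ge c'e(t),
\]
because $2t_0<\Delta$. Hence
\begin{equation}\label{convex}
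N'(y)\eta+c'e\le N(y+\eta)-N(y)\le N'(y+\eta)\eta-c'e .
\end{equation}

Consider the map
$H_\kappa(\eta)=D^{-1}[N(\kappa\varphi_0)-N(\kappa\varphi_0-\eta)]$. It
increases with $\eta$ for $0\le\eta\le\kappa\varphi_0$. By (\ref{convex}),
$H_{\kappa_*}(\eta_*)\le\eta_*-ce$. Also,
$|H_\kappa(\eta_*)-H_{\kappa_*}(\eta_*)|\le C|\kappa-\kappa_*|e$. We can
therefore fix $\kappa>\kappa_*$ so close to $\kappa_*$ that
\[
H_\kappa(\eta_*)\le\eta_*,\qquad\kappa^2<\kappa_*,\qquad
1-\kappa\ge(1-\kappa_*)/2 .
\]
For small $\varepsilon>0$ we have
$H_\kappa(\varepsilon\eta_*)\ge\varepsilon(\kappa/\kappa_*)\eta_*
-C\varepsilon^2e\ge\varepsilon\eta_*$. So the iterates of $\eta_*$ decrease to
a fixed point $\eta$ with $\varepsilon\eta_*\le\eta\le\eta_*$. It is
continuous, because $N$ maps bounded functions to continuous ones.

With $z=\kappa\varphi_0$ and $\tilde z=z-\eta$, the fixed point equation reads
\begin{equation}\label{fold}
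Dz-N(z)=D\tilde z-N(\tilde z).
\end{equation}
The left inequality in (\ref{convex}) gives $L_{\tilde z}\eta\le(1-c)\eta$.
Moreover, $|L_{\tilde z}f|\le C\eta\max|f|$ for all $f$. Hence
$\varrho(\tilde z)<1$.

\paragraph{Step 3: an approximate pair.}
Let $\omega\to\infty$ through odd multiples of $\pi/\Delta$. Put
\[
\varphi^\omega=\varphi_0\sum_{j\in\mathbb Z}\kappa^{|j|}e^{ij\omega t},
\qquad\tilde\varphi^\omega=\varphi^\omega-2\eta\cos\omega t .
\]
The sum is at least $(1-\kappa)/2$. By the normalization of $\eta_*$, both
functions are bounded below on $J$ by a positive constant independent of
$\omega$. Both have the form $\sum_jz_je^{ij\omega t}$, with $z_0=\varphi_0$
and $z_{-j}=z_j\ge0$. The series converge geometrically and can be handled
term by term.

We use an elementary fact: weak-$*$ convergence of a bounded sequence in
$L^\infty$ is uniform on compact subsets of $L^1$. Applied to
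$e^{ij\omega t}$, it shows that only non-oscillating integrands survive in
(\ref{direct}). For both functions, uniformly in the time variable,
$S\to S_0$, the function $U$ tends to that of $\varphi_0$, and
$u=\sum_j(z_j+z_j*z_j)e^{ij\omega t}+o(1)$. Since $e^{i\omega\Delta}=-1$, it
follows that
\begin{equation}\label{twoscale}
G=\sum_j\bigl[Dz_j+(-1)^jN(z_j)\bigr]e^{ij\omega t}+o(1).
\end{equation}
The two functions differ only in $z_{\pm1}$. By (\ref{fold}),
$\Phi(\varphi^\omega)-\Phi(\tilde\varphi^\omega)\to0$ in $C(J)$.

\paragraph{Step 4: an exact pair.}
Let $z_j$ now be the coefficients of $\tilde\varphi^\omega$. By Step 2,
$\varrho(z_j)<1$ for all $j\ne0$. We claim that $\Phi'(\tilde\varphi^\omega)$
has a uniformly bounded inverse for large $\omega$.

With $X(s)=\int_0^s\xi$, the function $U(\Delta)\Phi'(\varphi)\xi$ equals
\begin{equation}\label{deriv}
\begin{split}
&U(\Delta-t)\xi(t)+X(\Delta-t)\varphi(t)
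-\Phi(\varphi)(t)\int_0^\Delta(\xi+2\varphi*\xi)\\
&+\int_0^{t-t_0}S(s)u(\Delta-s)\xi(t-s)\,ds\\
&+\int_0^{t-t_0}\bigl[S(s)(\xi+2\varphi*\xi)(\Delta-s)
-X(s)u(\Delta-s)\bigr]\varphi(t-s)\,ds .
\end{split}
\end{equation}
This operator is Fredholm of index zero. If the claim fails, there is a
sequence $\xi_\omega$ with $\max|\xi_\omega|=1$ for which (\ref{deriv}), taken
at $\varphi=\tilde\varphi^\omega$, tends to zero uniformly. Pass to a
subsequence along which $\xi_\omega e^{-ij\omega t}$ has a weak-$*$ limit
$y_j$ for every $j$. Then $y_{-j}=\bar y_j$.

As in Step 3, the sum of all terms of (\ref{deriv}) except the first equals
$\sum_jf_je^{ij\omega t}+o(1)$ uniformly. The $f_j$ are continuous, have
summable maxima, and depend linearly on the limits $y_j$, $y_{-j}$, $y_0$.
Multiplying by $e^{-ij\omega t}$ and passing to the weak-$*$ limit gives
$Dy_j+f_j=0$. In particular, every $y_j$ is continuous.

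For $j=0$ this equation is $\Phi'(\varphi_0)y_0=0$, so $y_0=0$. For $j\ne0$ we
are left with
\begin{multline*}
f_j(t)=(-1)^j\int_0^{t-t_0}S_0(s)\bigl[(z_j+z_j*z_j)(\Delta-s)\,y_j(t-s)\\
+(\bar y_j+2z_j*\bar y_j)(\Delta-s)\,z_j(t-s)\bigr]ds .
\end{multline*}
Hence $|y_j|\le L_{z_j}|y_j|$, and $\varrho(z_j)<1$ forces $y_j=0$. So all
$f_j$ vanish, and the first term of (\ref{deriv}) tends to zero uniformly.
This contradicts $\max|\xi_\omega|=1$ and proves the claim.

The second derivative of $\Phi$ is bounded in a ball of fixed radius around
$\tilde\varphi^\omega$, uniformly in $\omega$. The inverse function theorem
therefore gives, for large $\omega$, a function
$\varphi_2=\tilde\varphi^\omega+o(1)$ with
$\Phi(\varphi_2)=\Phi(\varphi^\omega)$. Put $\varphi_1=\varphi^\omega$. Both
are positive on $J$ and have mass less than one. They differ, since
$\varphi_1-\varphi_2=2\eta\cos\omega t+o(1)$.

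Complete both to pdfs by exponential tails beyond $\Delta$. By
Sec.~\ref{class}, they belong to neurons. By (\ref{twoscale}), their common
output on $]0;\Delta[$ tends weakly to $\Phi(\varphi_0)$, so it satisfies
(\ref{near}). Lastly, $\tau\to\Delta/2$ as $\ell\to\infty$, so $t_0$ can be as
close to $\Delta/2$ as desired.

\begin{theorem}\label{T5}
For every $\Delta>0$, every $t_0<\Delta/2$ and every sufficiently small
$\beta>0$, there are two neurons with the following properties. Both $p_i^0$
vanish on $]0;t_0[$, and they differ on $]0;\Delta[$. The pdfs $p_1$ and $p_2$
coincide on $]0;\Delta[$ and satisfy (\ref{near}).
\end{theorem}

\subsection{Instability with the entire $p(t)$}\label{unst}

We keep $\beta$ and $\Delta$ fixed and let $b\to0$. For the moment, replace
the peaks of Sec.~\ref{peaks} by atoms. Let $I=[0.6\Delta;0.9\Delta]$. Give
the remaining mass $0.9\beta^2$ to a fixed function $\vartheta$. It equals a
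small positive constant on $I$, a positive multiple of $e^{-t/\Delta}$ for
$t>\Delta$, and zero elsewhere. Consider
\[
\varphi_\pm=\beta\delta_\tau+\mu\delta_{2\tau}+\vartheta\pm\xi,\qquad
\xi=\eta+\eta_\infty .
\]
Here $\eta$ is supported in $I$ and $\eta_\infty$ in $]\Delta;\infty[$, and
each has zero integral.

Two intervals fit into $\Delta$ only if both equal $\tau$. So $U(\Delta)$ and
$S(\Delta)$ are the same for both signs. Write
$\check f(s)=(f1_I)(\Delta-s)$. Then (\ref{direct}) gives
\begin{gather}
\tfrac12(G_+-G_-)=\eta+\delta_b*B_0*\xi
+\check\eta*(\beta\delta_\tau+\mu\delta_{2\tau})
+\check\vartheta*\xi+\check\eta*\vartheta,\label{diff}\\
B_0=\mu'\delta_0+\beta(1-\beta)\delta_\tau+S(\Delta)\delta_{2\tau}.\notag
\end{gather}

Since $1-\mu'<\beta<1+\mu'$, there is $\alpha\in\,]0;\pi[$ with
$|1+\mu'e^{-i\alpha}|=\beta$. Hence there is a complex number $\sigma$ with
$|\sigma|=1$ and $\sigma(1+\mu'e^{-i\alpha})+\beta\bar\sigma=0$. On a maximal
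subinterval of $I$ made of whole periods, put
\[
\eta(t)=\varepsilon\operatorname{Re}\Bigl[\sigma
\exp\Bigl(\frac{i\alpha}{b}\Bigl(t-\frac{\Delta+\tau}2\Bigr)\Bigr)\Bigr],
\]
and let $\eta=0$ elsewhere. Three of the terms in (\ref{diff}) are
\[
\eta(t)+\mu'\eta(t-b)+\beta\eta(\Delta+\tau-t).
\]
By the choice of $\sigma$, they cancel outside a set of measure $O(b)$.

The other terms not containing $\vartheta$ cancel exactly if
\[
B_0*\eta_\infty=-\beta(1-\beta)\,\delta_\tau*\eta
-S(\Delta)\,\delta_{2\tau}*\eta-\mu\,\delta_{2\tau-b}*\check\eta .
\]
The right-hand side is supported in $]\Delta;2\Delta[$. For small $\beta$, the
atom $\mu'\delta_0$ dominates $B_0$ even with the weight $e^{t/\Delta}$. The
Neumann series thus gives a solution supported in $]\Delta;\infty[$, with zero
integral and with $|\eta_\infty|\le C\varepsilon e^{-t/\Delta}$, where $C$
does not depend on $b$. Fix $\varepsilon>0$ so that $|\xi|\le\vartheta/2$.

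As $b\to0$, the functions $\eta$ and $\check\eta$ tend to zero weakly-$*$. By
dominated convergence, their convolutions with any fixed integrable function
tend to zero in $L^1(0;\infty)$. The function $\xi$ is a combination of their
translates with uniformly summable coefficients. So the last two terms of
(\ref{diff}) also tend to zero in $L^1(0;\infty)$. Meanwhile,
$\int|\eta|$ has a positive limit.

It remains to replace the atoms by narrow symmetric peaks. Eq.~(\ref{diff})
stays valid, with the corresponding atoms replaced by peaks of the same
masses. For each $b$, the resulting change is arbitrarily small, because
translation is continuous in $L^1$. The new pdfs have bounded $\varphi/S$, so
they belong to neurons. They satisfy (\ref{near}) if $\vartheta$ is small
enough on $I$.

\begin{theorem}\label{T6}
For every $\Delta>0$ and every sufficiently small $\beta>0$, there are $c>0$
and a sequence of pairs of neurons satisfying (\ref{near}) for which
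\[
\int_0^\Delta|p_1^0-p_2^0|\ge c,\qquad\int_0^\infty|p_1-p_2|\to0 .
\]
\end{theorem}

By Theorems~\ref{T5} and~\ref{T6}, the coefficient $2000$ in (\ref{cond})
cannot be lowered to $1/6$. Since $\beta$ is arbitrarily small, the number
$3/4$ cannot be raised, whatever the coefficient of $Q_2$. Both statements
remain true if the right-hand side of (\ref{lip}) is replaced by any modulus
of continuity applied to $\int_0^\infty|p_1-p_2|$.

\section{Conclusions and discussion}

We have obtained converses to the relation of \cite{VS} for a Poisson-driven
neuron with a one-impulse fast inhibitory feedback line. Among neurons of type
$(n,T)$, the pdf $p$ determines $p^0$ if $\Delta\le2T$, and for all delays if
$\lambda T\ge\Lambda_n$. Among all neurons of Sec.~\ref{class}, it does so
under the condition (\ref{cond}), and for long delays if $\lambda$ is known
and the tail of $p^0$ decays exponentially. For every delay, it is enough to
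know $p$ over a range of intensities.

Some questions remain open. The constants $\Lambda_n$ and $\Delta_*$ have not
been evaluated, and the best coefficient in (\ref{cond}) is only known to lie
between $1/6$ and $2000$. For a threshold neuron at a single moderate
intensity, the delays between $2T$ and $\Delta_*$ are covered only when
(\ref{cond}) holds.

The neurons in Theorems~\ref{T5} and~\ref{T6} need an intense input, and their
excitability varies rapidly with the time since rest. They are not leaky
integrate-and-fire neurons. They show that, in the general class, neither
inversion on $]0;\Delta[$ nor uniformly stable inversion is possible without
restrictions. We do not know whether two different $p^0$ can give exactly the
same $p$ on the whole semi-axis.

\end{document}
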